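# Optimal Error of Differentially Private Sanitization When Earlier Releases Bound Later Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** When statistics are sanitized one after another, the values already published impose bounds on those still to come. In a single release, respecting such constraints at most doubles the largest error. We show that across several releases the cost is polynomial, and we determine it up to constant factors. For $k$ arbitrary statistics of global sensitivity one, published in $T\ge2$ mutually consistent releases from $n$ records over a sufficiently large domain, the optimal error under $(\epsilon,\delta)$-differential privacy is

$$\Theta\Big(\min\Big\{n,\ \frac{k}{\epsilon}\sqrt{T\min\{T,\log(1/\delta)\}}\Big\}\Big).$$

With one statistic per release, the error grows as $k^2$ under pure privacy and as $k^{3/2}$ under approximate privacy. This is about $k$ times the error of the unconstrained Laplace and Gaussian mechanisms. For small $\epsilon$, the same rate holds when each record is one bit. A sequential form of the truncated Laplace mechanism attains the rate. The lower bound also shows that the inverse sensitivity mechanism has no interactive counterpart with the same accuracy.

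***keywords***: bounding constraints, consistency, sequential release, truncated mechanism, inverse sensitivity, minimax error

## 1 Introduction

Differential privacy (DP) protects individuals by randomizing published statistics (Dwork et al., 2006). The noise can produce values that no data set could have, such as a negative variance or a correlation above one. Publishers therefore impose constraints on sanitized results.

Liu (2016) analyzed two ways of keeping a Laplace-sanitized statistic within fixed bounds: truncation and boundary inflated truncation. Holohan et al. (2020) showed that truncation generally needs a larger noise scale to retain its privacy level. McGlinchey and Mason (2020) studied the unavoidable bias of nonnegative mechanisms. For constraints linking several statistics, Barak et al. (2007) and Hay et al. (2010) restored consistency by post-processing, and Abowd et al. (2021) proved a logarithmic penalty in per-query error for microdata. These results concern a single release.

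Liu's first simulation study contains a second kind of bound. Two variances are sanitized first, and the covariance is then confined to $\pm\sqrt{S^*_{11}S^*_{22}}$. Liu notes that this interval costs no privacy budget but may exclude the original covariance. Any publisher who keeps new statistics consistent with old ones faces the same difficulty. The question is how much accuracy must be lost when the later statistics are not known in advance.

We answer this question for general statistics of bounded global sensitivity. Table 1 summarizes the result.

*Table 1. Largest error among $k$ statistics of sensitivity one. The first row gives standard upper bounds, ignoring $\log k$ factors. The other rows are tight up to constants under the conditions of Theorem 1. The last column assumes $\log(1/\delta)\le T$, and all entries are capped at $n$.*

| Requirement | $\epsilon$-DP | $(\epsilon,\delta)$-DP |
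|---|---|---|
| None, or consistency in one release | $k/\epsilon$ | $\sqrt{k\log(1/\delta)}/\epsilon$ |
| Consistency over $T\ge2$ releases | $kT/\epsilon$ | $k\sqrt{T\log(1/\delta)}/\epsilon$ |
| Consistency, one statistic at a time | $k^2/\epsilon$ | $k^{3/2}\sqrt{\log(1/\delta)}/\epsilon$ |

The closest earlier method is the inverse sensitivity mechanism (McSherry and Talwar, 2007; Asi and Duchi, 2020), which underlies the conversion of robust estimators into private ones (Asi et al., 2023; Hopkins et al., 2023). Given any $k$ yes/no questions at once, it returns their exact answers on a data set that differs from the original in $O(k/\epsilon)$ records on average. Our upper bound simply iterates this mechanism. Our main contribution is the proof that no mechanism does better.

Bun et al. (2017) and Cohen et al. (2024) separated online from offline release for particular query families, and Nikolov and Tang (2026) study adaptively chosen linear queries. Here the statistics are unrestricted, and the loss is caused by consistency.

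Section 2 reviews the privacy model. Section 3 defines the mechanism and states the results. Section 4 presents two hard instances, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Differential Privacy for Sequential Releases

A data set is $x\in\mathcal X^n$, where $\mathcal X$ is finite and $n$ is public. Let $d(x,z)$ be the number of positions at which $x$ and $z$ differ. An analyst requests at most $k$ statistics in at most $T$ batches. The mechanism must answer each batch before it sees the next.

**Definition 1 (differential privacy).** A mechanism is $(\epsilon,\delta)$-DP if, for every analyst, all $x,x'$ with $d(x,x')=1$, and every set $A$ of transcripts, $\Pr_{x'}(A)\le e^\epsilon\Pr_x(A)+\delta$.

We use the standard group privacy inequality. If $d(x,x')\le g$ and $h$ is a $[0,1]$-valued function of the transcript, then

$$\mathbb E_{x'}h\le e^{\epsilon g}\,(\mathbb E_xh+\delta/\epsilon).\tag{1}$$

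Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/(10k)$, with $\log(1/0)=\infty$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Global Sensitivity and Error

A statistic $s:\mathcal X^n\to\mathbb R$ has global sensitivity at most one if $|s(x)-s(z)|\le d(x,z)$ for all $x,z$. Let $y_j$ be the sanitized value of $s_j$. The *error* of a mechanism is the supremum of $\mathbb E\max_j|y_j-s_j(x)|$ over data sets and over analysts who request such statistics.

## 3 Sequential Truncated Mechanism

### 3.1 Definitions

**Definition 2 (consistency and backward error).** A probability distribution $\nu$ on $\mathcal X^n$ *explains* the released values $y$ if $\mathbb E_{z\sim\nu}s_j(z)=y_j$ for every $j$. A mechanism is *consistent* if its released values always have an explanation. Their *backward error* is

$$b(x,y)=\min\{\mathbb E_{z\sim\nu}\,d(x,z):\ \nu\text{ explains }y\}.$$

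Consistency asks only that the released values obey every linear inequality that the true statistics obey on all data sets. Given the earlier values, it confines the next scalar to a publicly known interval. In a single release, it can be enforced by projecting in the maximum norm, which at most doubles the error.

**Definition 3 (sequential truncated mechanism).** Fix $\eta>0$. At release $t$, let $K_t$ be the polytope of values for the new batch that are consistent with the earlier values $y_{<t}$. Draw the new values from the density proportional to

$$\exp\{-\eta\,b(x,(y_{<t},v))\},\qquad v\in K_t,$$

with respect to Lebesgue measure on the affine hull of $K_t$. If $K_t$ is a point, release it.

If the first request is a nonconstant count $s$, then $K_1=[0,n]$ and $b(x,v)=|v-s(x)|$. The first step is then the truncated Laplace mechanism with scale $1/\eta$.

### 3.2 Statistical Properties under Sequential Bounding Constraints

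Write

$$\Phi(k,T)=\frac k\epsilon\sqrt{T\min\{T,\log(1/\delta)\}}.$$

**Proposition 1 (accuracy of sequential truncation).** Let $\eta=\max\{\epsilon/(2T),\ \epsilon/(5\sqrt{T\log(1/\delta)})\}$. For every $\mathcal X$, the sequential truncated mechanism is consistent and $(\epsilon,\delta)$-DP, and $\mathbb E\,b(x,y)\le5\Phi(k,T)$. The statistics may be chosen adaptively and may have any sensitivity.

**Proposition 2 (unavoidable backward error).** Let $1\le T\le k$, and suppose that either

* **(a)** $|\mathcal X|\ge2$ and $\epsilon\le\exp(-C\log^2T)$; or
* **(b)** $|\mathcal X|\ge N_0$, where $N_0$ is a finite number depending only on $k$ and $\epsilon$.

For every $n$, there is a random instance consisting of a data set and at most $k$ statistics with values in $\{0,1\}$, divided into at most $T$ batches, on which every consistent $(\epsilon,\delta)$-DP mechanism has

$$\mathbb E\,b\ge c\min\{n,\Phi(k,T)\}.$$

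The statistics are all fixed before the first release.

Proposition 1 is proved in Appendix A, and Proposition 2 in Appendices B–D. Together they give the main result.

**Theorem 1 (optimal error of consistent sequential release).** Let $2\le T\le k$, and assume (a) or (b). For every $n$, the smallest error $\mathrm{Err}$ of a consistent $(\epsilon,\delta)$-DP mechanism satisfies

$$c\min\{n,\Phi(k,T)\}\le\mathrm{Err}\le\min\{n,5\Phi(k,T)\}.$$

*Proof.* For statistics of sensitivity one, $|y_j-s_j(x)|\le b(x,y)\le n$. Proposition 1 then gives the upper bound.

For the lower bound, apply Proposition 2 with $k-1$ statistics and $T-1$ batches. In the last release, request the statistic $z\mapsto d(x,z)$, where $x$ is the data set of the instance. Its sensitivity is one and its true value is zero. Any consistent answer is at least the backward error of the earlier releases. Finally, $\Phi(k-1,T-1)\ge\Phi(k,T)/4$. ∎

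**Remark 1 (inverse sensitivity cannot be made interactive).** For yes/no questions, one may require that a single data set reproduce all the answers. Proposition 2 covers this stronger requirement. Proposition 1 also holds for it if Definition 3 uses single data sets and counting measure (Appendix A). Thus $O(k/\epsilon)$ changed records suffice when the questions arrive together, while $\Theta(\min\{n,\Phi(k,k)\})$ are needed when they arrive one at a time.

**Remark 2 (the loss is not a logarithmic dependence on the domain).** In case (a), take binary records, $T=k$, $\epsilon=\exp(-C\log^2k)$, $n=\lceil k^2/\epsilon\rceil$ and $\delta=n^{-2}$. Then $\log n=O(\log^2k)$, yet the error is $\Omega(k^{3/2}/\epsilon)$. No guarantee of the form $k\,\mathrm{polylog}(n|\mathcal X|/\delta)/\epsilon$ holds for general statistics.

## 4 Hard Instances

Both instances follow one plan. After each answer, the analyst narrows the set of data sets under consideration, keeping two nearby data sets $x$ and $x'$. Later questions ignore changes that leave this set. Changes used to explain one inaccurate answer are then of no use for later answers, so the costs add. If the total cost is small, the answers are accurate enough to distinguish $x$ from $x'$.

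Each instance has $L$ questions, one per release. For convenience, questions take values $\pm1$, answers lie in $[-1,1]$, and $\operatorname{sign}0=1$. Let $K=80000$, and fix $L_0$ so that $L/K\ge\log L\ge27$ for all $L\ge L_0$. For $L_0\le L\le k$, put

$$M=\min\{L/K,\ \log(\epsilon/\delta)\},\qquad g=\lfloor M/(4\epsilon)\rfloor.$$

Let $w$ be the largest power of two with $w^2\le L/(KM)$. Let $\ell$ be the largest power of two with $\ell\le wL/100$, and put $\lambda=L/(200w)$. Our assumption on $\delta$ gives

$$M\ge\log L,\qquad \frac{\lambda^2}{2L}\ge M,\qquad \frac L{w^2}\le4KM,\qquad g\ell=\Theta(\Phi(L,L)).\tag{2}$$

**Lemma 1 (accuracy reveals the data set).** There is an absolute constant $0<\rho\le1/8$ with the following property. Each instance below gives random data sets $x,x'$ of size $O(g\ell)$ with $d(x,x')\le g$, questions $s_1,\dots,s_L$, and a score $S\in[-L,L]$ computed from the instance and the answers. For every consistent mechanism:

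* **(i)** when it runs on $x$, $\ \mathbb E(S-\lambda)_+\le2Le^{-M}$;
* **(ii)** when it runs on $x'$, if $\mathbb E\,b(x',y)\le\rho g\ell/800$, then $\mathbb ES\ge2\lambda-Le^{-M}$.

The scores are correlation tests of the kind used in fingerprinting arguments (Bun et al., 2014).

### 4.1 Instance 1: Binary Records

Assume $\epsilon\le\exp(-C\log^2L)$. This instance halves a set repeatedly, a device also used by Cohen et al. (2024). We store an exponentially long vector through its Reed–Muller syndrome. The idea comes from the short code of Barak et al. (2015) and from the link between local testability and $\ell_1$ embeddings (Gopalan et al., 2014).

Let $\Omega=\mathbb F_2^{2\log_2w}\times\mathbb F_2^L$, with points $(i,a)$, and define $r$ by $2^r=4\ell$. For $X,\tilde X:\Omega\to\mathbb F_2$, write $X\equiv\tilde X$ if $\sum_\Omega(X+\tilde X)p=0$ for every polynomial $p$ of degree at most $r$. Let $\|X\|$ be the smallest Hamming weight of a function equivalent to $X$.

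Appendix C provides $2g\ell$ affine subspaces $A_j\subset\Omega$ of codimension $r$ such that:

* **(E1)** each point lies in at most $g$ of them;
* **(E2)** if $\|X\|>\ell$, then $\sum_{A_j}X=1$ for at least $\rho g\ell$ indices $j$.

The data set $\mathrm{enc}(X)$ has the bit $\sum_{A_j}X$ as its $j$th record. For each data set $z$, fix a function $\mathrm{dec}(z)$ whose encoding is nearest to $z$.

Draw $X$ and $(I,\sigma)\in\Omega$ uniformly and independently. Obtain $X'$ by flipping $X$ at $(I,\sigma)$, and set $x=\mathrm{enc}(X)$ and $x'=\mathrm{enc}(X')$. Define

$$H_t=\{(i,a):a_j=\sigma_j\text{ for all }j\le t\},\qquad \beta_{it}(X)=(-1)^{\sum_aX(i,a)a_t}.$$

To evaluate question $t$ on $z$, look for a function $e$ of weight at most $\ell$, supported outside $H_{t-1}$, such that $\mathrm{dec}(z)+e+X$ is equivalent to a function supported in $H_{t-1}$. Appendix C shows that there is at most one. If it exists, put

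$$s_t(z)=\operatorname{sign}\sum_i\beta_{it}(\mathrm{dec}(z)+e).$$

Otherwise put $s_t(z)=1$. The score is $S=\sum_ty_t\beta_{It}(X')$.

### 4.2 Instance 2: Any Privacy Budget

Let $p$ be the distribution on $\mathbb Z$ with $p(j)\propto(w-|j|)_+^2$. Appendix D provides sign vectors $a^1,\dots,a^Q\in\{\pm1\}^L$, with $\log Q=O(M)$, that have two properties. If $a$ is uniform on this list and $\xi\sim p^{\otimes L}$ is independent of $a$, then:

* **(S1)** $\mathbb E(\langle a,v\rangle-\lambda)_+\le2Le^{-M}$ for every $v\in[-1,1]^L$;
* **(S2)** $\sum_t|\mathbb E[a_th_t(\xi_{<t}-a_{<t})]|\le Le^{-M}$ for all functions $h_t$ bounded by one.

Put $R=200w$ and $\theta=2\pi/R$. Distances in $\mathbb Z_R$ are cyclic. Free groups are residually finite, so some finite group $\Gamma$ has generators $\gamma_1,\dots,\gamma_Q$ with no nontrivial reduced relation of length at most $2\ell$.

Let $V\subset\Gamma\times\mathbb Z_R^L$ be the group generated by the pairs $(\gamma_j,a^j)$. Its Cayley graph is connected, is $2Q$-regular, and has girth greater than $2\ell$. Let $f:V\to\mathbb Z_R^L$ be the projection. Each coordinate $f_t$ changes by one along every edge.

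Appendix D also gives each edge between one and $g$ colors, from a palette of size $O(g\ell)$, so that:

* **(C1)** every path with $\ell$ edges carries at least $g\ell/2$ colors.

Fix a vertex $o$. A *state* is an edge set $P$ whose set of odd-degree vertices is $\{o\}\triangle\{u(P)\}$ for some vertex $u(P)$. The states form the $\mathbb Z_2$-homology cover of the graph. Arzhantseva et al. (2012) and Ostrovskii (2012) used such covers to embed graphs of large girth.

The data set $\mathrm{enc}(P)$ has one record per color, listing the edges of $P$ that carry that color. The distance between two encodings is therefore the number of colors on the symmetric difference of the states. Again, $\mathrm{dec}(z)$ is a fixed state whose encoding is nearest to $z$.

Draw a state $P$ and an index $J\le Q$ uniformly, and draw $\xi\sim p^{\otimes L}$, all independently. Obtain $P'$ by toggling the edge that leaves $u(P)$ along generator $J$. Set

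$$x=\mathrm{enc}(P),\qquad x'=\mathrm{enc}(P'),\qquad a=a^J,\qquad \mu=f(u(P))+\xi.$$

For $1\le t\le L+1$, let

$$B_t=\{v\in V:|f_j(v)-\mu_j|\le w\text{ for all }j<t\},$$

and let $F_t$ be the set of edges with an endpoint outside $B_t$.

To evaluate question $t$ on $z$, put $\tilde P=\mathrm{dec}(z)$. Among $u(\tilde P)$ and the endpoints of the edges in $(\tilde P\triangle P)\cap F_t$, take the vertex $v$ farthest from $u(\tilde P)$, breaking ties by a fixed order. Set

$$s_t(z)=\operatorname{sign}\sin(\theta f_t(v)).$$

The score is $S=\sum_ta_ty_t\cos(\theta\mu_t)$.

## 5 Discussion

Bounds computed from earlier sanitized values consume no privacy budget, but they can multiply the optimal error by about the number of statistics. The loss applies to every consistent mechanism, however it enforces the bounds. A publisher can reduce the worst-case loss by combining requests into fewer releases. It can be avoided by fixing all statistics in advance, or by allowing earlier figures to be revised.

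The theorem is a worst-case statement. The hard statistics are artificial, the constants are not optimized, and special families of statistics may admit smaller error. The optimal mechanism is not computationally efficient in general.

One range of parameters remains open. Instance 1 uses binary records but needs small $\epsilon$. Instance 2 allows every $\epsilon\le1$ but uses a domain of at least doubly exponential size. We have not determined the rate when $\epsilon$ is constant and the domain is small.

## Appendix

### A Proof of Proposition 1

Consistency holds by construction.

*Privacy.* Changing one record changes $b(x,y)$ by at most one, and $K_t$ is determined by the transcript. Allowing for the normalizing constant, each release is $2\eta$-DP. Basic composition handles $\eta=\epsilon/(2T)$.

For the other choice of $\eta$, we use Bun and Steinke (2016). An adaptive composition of $T$ mechanisms that are each $\epsilon_0$-DP is $(\tau+2\sqrt{\tau\log(1/\delta)},\delta)$-DP, where $\tau=T\epsilon_0^2/2$. Here $\tau=2\epsilon^2/(25\log(1/\delta))$, so the first parameter is less than $\epsilon$.

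*Accuracy.* Fix the history, and let $u(v)=b(x,(y_{<t},v))-b(x,y_{<t})$. This function is convex and nonnegative on $K_t$. It vanishes at the values $v^*$ given by an optimal explanation of $y_{<t}$.

Let $m=\dim K_t$ and $0<\alpha<1$. The map $v\mapsto v^*+\alpha(v-v^*)$ sends $K_t$ into itself, and the value of $u$ at the image is at most $\alpha u(v)$. Hence

$$\int_{K_t}e^{-\eta u}\ge\alpha^m\int_{K_t}e^{-\alpha\eta u}.$$

By Jensen's inequality, $(1-\alpha)\eta\,\mathbb Eu\le m\log(1/\alpha)$. Letting $\alpha\to1$ gives $\mathbb Eu\le m/\eta$, a standard bound (cf. Kalai and Vempala, 2006). The dimensions sum to at most $k$, so $\mathbb E\,b\le k/\eta\le5\Phi(k,T)$.

For Remark 1, suppose that the batch contains $m$ yes/no questions. The normalizing sum is at least one, so $\eta\,\mathbb Eu$ is at most the entropy of the answer. This is at most $m\log2$, and the rest of the proof is unchanged. ∎

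### B Proof of Proposition 2

*Step 1: one block.* Take Instance 1 in case (a) and Instance 2 in case (b), with $L_0\le L\le T$. Suppose that a consistent $(\epsilon,\delta)$-DP mechanism has $\mathbb E\,b(x',y)\le\rho g\ell/800$. Apply (1) to $(S-\lambda)_+/L$ for each realization of the instance, and average. Lemma 1 gives

$$\frac1{200w}-e^{-M}\le e^{M/4}\cdot3e^{-M}.$$

Since $w\le\sqrt L\le e^{M/2}$, this implies $e^{M/4}\le800$, which contradicts $M\ge27$. By (2), the instance with data set $x'$ forces expected backward error at least $c\Phi(L,L)$. It uses at most $C_1\Phi(L,L)$ records, for an absolute constant $C_1$.

*Step 2: one question.* Take data sets $x^0,x^1$ at distance $g_0=\min\{n,\lfloor1/\epsilon\rfloor\}$. Let $s(z)=1$ if $z$ is strictly closer to $x^1$ than to $x^0$, and let $s(z)=0$ otherwise. An answer $y$ has backward error at least $yg_0/2$ on $x^0$ and at least $(1-y)g_0/2$ on $x^1$.

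By (1), $\mathbb E_{x^1}y\le e(\mathbb E_{x^0}y+1/10)$. A uniform choice between the two data sets therefore forces expected backward error at least $g_0/16$.

*Step 3: every sample size.* Take the largest $L\in[L_0,T]$ with $C_1\Phi(L,L)\le n$, and let the questions ignore unused records. Since $\Phi(L+1,L+1)\le4\Phi(L,L)$, Step 1 forces backward error at least $c\min\{n,\Phi(T,T)\}$. If no such $L$ exists, then $\min\{n,\Phi(T,T)\}\le C\min\{n,1/\epsilon\}$, and Step 2 gives the same bound.

*Step 4: batches.* Form $m=\min\{\lfloor k/T\rfloor,n\}$ disjoint blocks of $\lfloor n/m\rfloor$ records. Put an independent instance from Step 3 on each block. Release $t$ asks question $t$ of every block.

Treating the other blocks as internal randomness gives a consistent $(\epsilon,\delta)$-DP mechanism for any one block. The marginals of an explanation explain the individual blocks, so the total backward error is at least the sum over blocks. Its expectation is at least

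$$cm\min\{\lfloor n/m\rfloor,\Phi(T,T)\}\ge\frac c2\min\{n,\Phi(k,T)\}.\qquad∎$$

### C Proof of Lemma 1 for Instance 1

*A reduction used for both instances.* Run the mechanism on $x'$. Draw $z$ from an optimal explanation of its answers, and put $\hat y_t=s_t(z)$. Given the instance and the answers, $\hat y_t$ has mean $y_t$.

Under the hypothesis of (ii), Markov's inequality gives $d(x',z)<\rho g\ell/2$ with probability at least $1-1/400$. Call this event *good*. On it, the choice of a nearest encoding gives

$$d(x',\mathrm{enc}(\mathrm{dec}(z)))<\rho g\ell.\tag{3}$$

*The subspaces.* We use the following theorem of Bhattacharyya et al. (2010). There is an absolute constant $0<c_0\le1$ such that, whenever $0\le j<m$ and $X:\mathbb F_2^m\to\mathbb F_2$ has relative Hamming distance $\kappa$ from the polynomials of degree at most $j$, the sum of $X$ over a uniformly random affine subspace of dimension $j+1$ equals one with probability at least $c_0\min\{1,2^j\kappa\}$.

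Let $m=\dim\Omega$ and $j=m-r-1$. By Reed–Muller duality, $X\equiv0$ exactly when $X$ has degree at most $j$. Thus $2^j\kappa=\|X\|/(8\ell)$. Put $\rho=c_0/8$, and choose the subspaces independently and uniformly.

By Chernoff bounds, a given point violates (E1) with probability at most $e^{-g/6}$. A given equivalence class violates (E2) with probability at most $e^{-\rho g\ell/4}$. There are $2^m$ points and at most $2^{(m+1)^r}$ classes. Since $(m+1)^r=\exp(O(\log^2L))$ and $g\ge1/\epsilon$, a union bound succeeds when $C$ is large. Property (E1) gives $d(x,x')\le g$.

*The questions are well defined.* Suppose that $e\ne0$ has weight at most $2\ell=2^{r-1}$ and is supported outside $H_{t-1}$. For some $j<t$, its support contains points with $a_j\ne\sigma_j$. Among these points, isolate one by fixing at most $r-1$ more coordinates, each time keeping a nonempty set of at most half the remaining points.

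The indicator of all these conditions has degree at most $r$, vanishes on $H_{t-1}$, and has odd sum against $e$. Thus $e$ is not equivalent to a function supported in $H_{t-1}$. Applying this to the sum of two candidates proves uniqueness.

The sign $\beta_{it}$ depends only on the equivalence class, because it is defined by a polynomial of degree $2\log_2w+1\le r$. Also, $(I,\sigma)\in H_{t-1}$. Question $t$ is therefore determined by $(X,\sigma_{<t})$, and equally by $(X',\sigma_{<t})$.

*Part (i).* We have $S=\sum_ty_t\beta_{It}(X)(-1)^{\sigma_t}$. In the run on $x$, the bit $\sigma_t$ is uniform given $X,I,\sigma_{<t}$ and $y_{\le t}$. Azuma's inequality and (2) give $\Pr(S>\lambda)\le e^{-M}$, which proves (i).

*Part (ii).* The function $X'$ is uniform and independent of $(I,\sigma)$. Let $G_t=\sum_i\beta_{it}(X')$. This is a sum of $w^2$ independent signs, so $\mathbb EG_t^2=w^2$ and $\mathbb E|G_t|\ge w/\sqrt3$.

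On the good event, (3) and (E2) give $\mathrm{dec}(z)\equiv X'+e^*$ for some $e^*$ of weight at most $\ell$. Question $t$ removes exactly the part of $e^*$ outside $H_{t-1}$. Let $n_t$ count the points of its support in $H_{t-1}$ that have $a_t=1$. The sum defining $\hat y_t$ differs from $G_t$ by at most $2n_t$, so

$$|G_t|-\hat y_tG_t\le4n_t.$$

When $\sigma_t=0$, the counted points lie in $H_{t-1}\setminus H_t$. These sets are disjoint, so $\sum_{t:\sigma_t=0}n_t\le\ell$. Bounding the contribution outside the good event by Cauchy–Schwarz gives

$$\sum_t\mathbb E\big[\mathbf 1\{\sigma_t=0\}(|G_t|-y_tG_t)\big]\le4\ell+Lw/10.$$

The bit $\sigma_t$ is independent of $(y_t,G_t)$. Hence

$$\sum_t\mathbb E\,y_tG_t\ge Lw/\sqrt3-8\ell-Lw/5\ge Lw/4.$$

Finally, $I$ is independent of $(X',y)$, so $\mathbb ES=w^{-2}\sum_t\mathbb E\,y_tG_t\ge L/(4w)\ge2\lambda$. ∎

### D Proof of Lemma 1 for Instance 2

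*The sign vectors.* Choose $Q=\lceil e^{(72K+4)M}\rceil$ vectors independently and uniformly.

The left side of (S1) is convex in $v$, so it suffices to consider the $2^L$ vertices of the cube. For a fixed vertex, each term of the average lies in $[0,L]$ and has mean at most $Le^{-M}$, by (2). Hoeffding's inequality bounds the probability that (S1) fails by $2^L\exp(-2Qe^{-2M})<1/2$.

The $t$th term in (S2) is at most

$$\zeta_t=\sum_{v\in\mathbb Z^{t-1}}\Big|\frac1Q\sum_{j=1}^Qa^j_t\prod_{i<t}p(v_i+a^j_i)\Big|.$$

The summands indexed by $j$ are independent and have mean zero. Thus $\mathbb E\zeta_t\le Q^{-1/2}\Lambda^{t-1}$, where

$$\Lambda=\sum_v\sqrt{\frac{p(v+1)^2+p(v-1)^2}2}\le1+\frac12\sum_v\big(\sqrt{p(v+1)}-\sqrt{p(v-1)}\big)^2\le1+\frac9{w^2}.$$

The first inequality holds because the quadratic mean plus the geometric mean of two nonnegative numbers is at most their sum. For the second, the normalizing constant of $p$ is at least $2w^3/3$, and at most $3w$ unnormalized differences are nonzero, each of size at most two.

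By (2), $\mathbb E\sum_t\zeta_t\le Le^{-2M}$. Markov's inequality shows that (S2) fails with probability at most $e^{-M}$. Some list therefore satisfies both properties.

*The coloring.* Since $\log Q=O(M)$ and $g\ge M/8$, we have $2Q\le A^g$ for an absolute constant $A$. Give each edge $g$ independent uniform colors from a palette of size $n_0=\lceil(8eA)^2\rceil g\ell$.

A path violates (C1) only if at least half of its $g\ell$ draws repeat earlier draws. This has probability at most $q=2^{g\ell}(g\ell/n_0)^{g\ell/2}$. Each path shares an edge with at most $D=\ell^2(2Q)^\ell$ paths, including itself. We have $eqD\le1$, so the symmetric Lovász local lemma gives a coloring that satisfies (C1). The states $P$ and $P'$ differ in one edge, so $d(x,x')\le g$.

*Part (i).* The questions are determined by $(P,\xi)$. In the run on $x$, the vector $(y_t\cos\theta\mu_t)_t$ is therefore independent of $a$. Property (S1) proves (i).

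*Part (ii): the costs add.* Since $|\xi_t|\le w-1$, both $u(P)$ and $u(P')$ lie in $B_{L+1}$. The edge between them belongs to no $F_t$. Hence $P$ can be replaced by $P'$ in every question.

On the good event, (3) and (C1) show that $\mathrm{dec}(z)\triangle P'$ contains no path with $\ell$ edges. By the girth bound, it contains no cycle. A forest with at most two odd-degree vertices is empty or a single path. The symmetric difference is thus a path $v_0,\dots,v_m$ from $u(P')$ to $u(\mathrm{dec}(z))$, with $0\le m<\ell$. The girth bound also makes it a shortest path.

Let $i_t$ be the largest index with $v_0,\dots,v_{i_t}\in B_t$. Question $t$ selects the vertex $v_{i_t}$, and $\ell>i_1\ge\dots\ge i_{L+1}\ge0$. Write $\phi_t=f_t(u(P'))$. Both $v_0$ and $v_{i_{t+1}}$ lie in $B_{t+1}$, so

$$|f_t(v_{i_t})-\phi_t|\le2w+i_t-i_{t+1}.$$

If $\hat y_t\sin\theta\phi_t<0$, then $|\sin\theta\phi_t|$ is at most $\theta$ times this distance. Summing over $t$ gives

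$$\sum_t\big(|\sin\theta\phi_t|-\hat y_t\sin\theta\phi_t\big)\le2\theta(2wL+\ell)\le0.13L.$$

Outside the good event, the sum is at most $2L$.

For each $J$, the map $P\mapsto P'$ is a bijection, so $P'$ is uniform and independent of $(J,\xi)$. Every vertex is the endpoint of equally many states, and $f_t$ is a surjective homomorphism. Thus $\phi_t$ is uniform on $\mathbb Z_R$, and $\mathbb E|\sin\theta\phi_t|\ge\mathbb E\sin^2\theta\phi_t=1/2$. It follows that

$$\sum_t\mathbb E\,y_t\sin\theta\phi_t\ge L/3.\tag{4}$$

*Part (ii): the score is large.* We have $\mu_t=\phi_t+\xi_t-a_t$. In the run on $x'$, the answer $y_t$ depends only on $P'$, on $\xi_{<t}-a_{<t}$, and on the mechanism's randomness. Averaging over the symmetric variable $\xi_t$ gives

$$\mathbb E[a_ty_t\cos\theta\mu_t]=\kappa_0\big(\cos\theta\;\mathbb E[a_ty_t\cos\theta\phi_t]+\sin\theta\;\mathbb E[y_t\sin\theta\phi_t]\big),$$

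where $\kappa_0=\mathbb E\cos\theta\xi_t\in[\cos(\pi/100),1]$.

After averaging over $P'$ and the mechanism's randomness, (S2) bounds the total contribution of the first terms by $Le^{-M}$ in absolute value. Also, $\kappa_0\sin\theta\ge0.03/w$. By (4),

$$\mathbb ES\ge\frac L{100w}-Le^{-M}=2\lambda-Le^{-M}.\qquad∎$$

## References

Abowd, J., et al. (2021). An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*.

Arzhantseva, G., Guentner, E., and Špakula, J. (2012). Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*.

Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.

Asi, H., Ullman, J., and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.

Barak, B., Chaudhuri, K., Dwork, C., Kale, S., McSherry, F., and Talwar, K. (2007). Privacy, accuracy, and consistency too. *PODS*.

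Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., and Steurer, D. (2015). Making the long code shorter. *SIAM Journal on Computing*.

Bhattacharyya, A., Kopparty, S., Schoenebeck, G., Sudan, M., and Zuckerman, D. (2010). Optimal testing of Reed–Muller codes. *FOCS*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.

Bun, M., Steinke, T., and Ullman, J. (2017). Make up your mind: the price of online queries in differential privacy. *SODA*.

Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. (2024). Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

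Gopalan, P., Vadhan, S., and Zhou, Y. (2014). Locally testable codes and Cayley graphs. *ITCS*.

Hay, M., Rastogi, V., Miklau, G., and Suciu, D. (2010). Boosting the accuracy of differentially private histograms through consistency. *PVLDB*.

Holohan, N., Antonatos, S., Braghin, S., and Mac Aonghusa, P. (2020). The bounded Laplace mechanism in differential privacy. *Journal of Privacy and Confidentiality*.

Hopkins, S., Kamath, G., Majid, M., and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.

Kalai, A. and Vempala, S. (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research*.

Liu, F. (2016). Statistical properties of sanitized results from differentially private Laplace mechanism with univariate bounding constraints. arXiv:1607.08554.

McGlinchey, A. and Mason, O. (2020). Observations on the bias of nonnegative mechanisms for differential privacy. arXiv:2101.02957.

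McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Nikolov, A. and Tang, H. (2026). Private online release of adaptive linear queries. arXiv:2611.05602.

Ostrovskii, M. (2012). Low-distortion embeddings of graphs with large girth. *Journal of Functional Analysis*.
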